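# On necessary and sufficient uniqueness conditions of degree O(√R) for the complex nth order tensor decomposition with linear independence in one mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider decompositions of a complex nth order tensor into $R$ rank-1 terms in which one component matrix has full column rank. The uniqueness test of Jiang and Sidiropoulos, De Lathauwer, and Stegeman linearizes a system of quadratic equations, and it is sufficient but not necessary. We show that linearization in degree $O(\sqrt R)$ is exact, with a constant independent of the order and the dimensions. A decomposition is unique and has a Jacobian of maximal rank if and only if one explicit matrix of this degree has full column rank. A nilpotency test of the same degree characterizes uniqueness without the Jacobian condition. No genericity is assumed. Both results follow from a theorem on $R$-dimensional spaces of tensors that contain finitely many rank-1 tensors up to scaling: the ideal of $2\times2$ minors of such a space has regularity $O(\sqrt R)$, whereas the classical bound is linear in $R$. The order $\sqrt R$ is optimal. Under the exponential time hypothesis, no method decides uniqueness in time $2^{o(\sqrt R)}$ times a polynomial in the input size.

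**Key words.** tensor decomposition, uniqueness, Parafac, Candecomp, linearization, Castelnuovo–Mumford regularity

**AMS subject classifications.** 15A69, 13D02, 14N07, 68Q17

## 1. Introduction

We identify a tensor of order $n$ with an array in $\mathbb C^{I_1\times\cdots\times I_n}$ and study the Candecomp/Parafac decomposition

$$\underline{\mathbf X}=\sum_{r=1}^R \mathbf a_r^{(1)}\circ\cdots\circ\mathbf a_r^{(n)},\tag{1.1}$$

where $\circ$ is the outer product. The component matrix of mode $j$ is $\mathbf A^{(j)}=[\mathbf a^{(j)}_1|\cdots|\mathbf a^{(j)}_R]$. We write $\odot$ for the Khatri–Rao product and $*$ for the entrywise product.

**Definition 1.1.** The decomposition (1.1) is *unique* if every expression of $\underline{\mathbf X}$ as a sum of $R$ complex outer products consists of the same terms, in some order.

Sufficient conditions for uniqueness were given by Kruskal [16] for $n=3$, by Sidiropoulos and Bro [21] for all $n$, and more generally by Lovitz and Petrov [18]. More is known when $\mathbf A^{(n)}$ has full column rank. This case was treated by Jiang and Sidiropoulos [13] for $n=3$, by De Lathauwer [4] for $n=3,4$, and by Stegeman [22] for all $n$.

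Two conditions come out of this work. The first says that a system of quadratic equations has only trivial solutions. It is necessary and sufficient, but hard to verify. The second says that the coefficient matrix of the system has full column rank. It is a matter of linear algebra, but only sufficient. Its range for generic components is studied in [3, 15].

The second condition can be relaxed by multiplying the equations by monomials before linearizing, as Domanov and De Lathauwer [6] did for $n=3$. This raises the question of the degree at which linear algebra decides uniqueness for *every* decomposition. We prove that this degree is of order $\sqrt R$, however large $n$ and $I_1,\dots,I_n$ are.

## 2. Roadmap of results

Throughout, $n\ge3$, $R\ge2$, and $m=n-1$. For decompositions we assume that

$$\mathbf A^{(n)}\quad\text{and}\quad \mathbf A^{(1)}\odot\cdots\odot\mathbf A^{(m)}\quad\text{have full column rank.}\tag{2.1}$$

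The second requirement is necessary for uniqueness [22, Lemma 3.1]. Put $y_r=\mathbf a_r^{(1)}\circ\cdots\circ\mathbf a_r^{(m)}$. The mode-$n$ slices of $\underline{\mathbf X}$ span the $R$-dimensional space

$$L=\{d_1y_1+\cdots+d_Ry_R\}.\tag{2.2}$$

Decompositions of $\underline{\mathbf X}$ with $R$ terms correspond to bases of $L$ that consist of rank-1 tensors. Hence (1.1) is unique if and only if every rank-1 tensor in $L$ is a multiple of some $y_r$ [22, Theorem 4.2].

Now let $L$ be any subspace of $\mathbb C^{I_1\times\cdots\times I_m}$, and let $S$ be the ring of polynomials on $L$. Let $J=J(L)\subseteq S$ be the ideal generated by the $2\times2$ minors of the $m$ matrix unfoldings, and put

$$B(L)=S/J(L).$$

A subscript $k$ denotes the homogeneous part of degree $k$. The ideal $J$ defines a scheme $Z\subseteq\mathbb P(L)$, whose points are the rank-1 tensors of $L$ up to scaling [22, Lemma 4.6]. Restriction of forms to $Z$ gives a map

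$$\rho_k:B(L)_k\longrightarrow H^0(Z,\mathcal O_Z(k)).$$

Its kernel is $J^{\rm sat}_k/J_k$, where $J^{\rm sat}$ is the saturation of $J$. If $Z$ is finite, the dimension of the target is the number of points of $Z$, counted with multiplicity. Our main result is the following.

**Theorem 2.1.** *Let $L\subseteq\mathbb C^{I_1\times\cdots\times I_m}$, $m\geq2$, have dimension $R\geq 2$ and contain only finitely many rank-1 tensors up to scaling. Put*

$$\kappa=32\lceil\sqrt R\,\rceil\ \text{ if } m=2,\qquad \kappa=\lceil800\sqrt R\,\rceil\ \text{ if } m\ge3.\tag{2.3}$$

*Then $\rho_k$ is bijective for all $k\ge\kappa$. In particular, $B(L)$ has Castelnuovo–Mumford regularity at most $\kappa$, and $B(L)_\kappa=0$ if $L$ contains no rank-1 tensor.*

For the space (2.2), each minor is a combination of the products $d_rd_s$ with $r<s$. Multiply all minors by all monomials of degree $k-2$. Let $\mathbf U_k$ be the coefficient matrix of the resulting forms, with one column for each monomial of degree $k$ other than $d_1^k,\dots,d_R^k$. Then $\mathbf U_2$ is the matrix $\mathbf U^{(n-1)}$ of [22], and

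$$\dim B(L)_k=R+\dim\ker\mathbf U_k.\tag{2.4}$$

In Theorem 5.1 we show that $\mathbf U_\kappa$ has full column rank exactly when the decomposition is unique and its Jacobian has maximal rank. Theorem 5.2 characterizes uniqueness alone. Theorem 6.1 shows that degree $\sqrt R-1$ can be necessary, and Theorem 6.2 gives a conditional lower bound for arbitrary methods.

We compare this with earlier degree bounds. The Macaulay–Lazard bound [17] for quadrics with finitely many common zeros is $R+1$. Telen and Vannieuwenhoven [23] study the degree needed for generic tensors.

For spaces without rank-1 tensors, the conditions $B(L)_k=0$ form the hierarchy of Johnston, Lovitz, and Vijayaraghavan [14] for certifying entangled subspaces. Derksen, Johnston, and Lovitz [5] determined its worst-case degree in terms of the dimensions. For $m=2$ this degree is $\min(I_1,I_2)$, a quantity that can be as large as $R$. Theorem 2.1 shows that the hierarchy terminates in degree $O(\sqrt R)$ for all dimensions and any number of modes.

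For spaces of symmetric matrices without rank-1 elements, a bound of order $\sqrt R$ also follows from the Eisenbud–Green–Harris conjecture [8], for which a proof in characteristic zero has recently been posted [20]. We do not use this. We know of no earlier degree bound sublinear in $R$ for arbitrary spaces, even for $m=2$.

The proof of Theorem 2.1 has two parts. In section 3 we consider families of linear sections of $L$ on which the equations can be solved in bounded degree. We show that the degree needed on $L$ is then linear in the number of parameters of the family. In section 4 we construct such a family with $O(\sqrt R)$ parameters. Section 5 contains the uniqueness conditions, section 6 the lower bounds, and section 7 a discussion.

Real component matrices are allowed. For them, uniqueness in the sense of Definition 1.1 implies uniqueness among real decompositions. We do not claim that our conditions are necessary for the latter property.

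## 3. Degree bounds from a family of linear sections

For a subspace $N\subseteq L$, the algebra $B(N)$ is the quotient of $B(L)$ by the linear forms vanishing on $N$.

**Definition 3.1.** A space $N$ of tensors is *negligible* if $B(N)_3=0$.

Subspaces of negligible spaces are negligible. We first treat a section that has a negligible hyperplane, and then a family of such sections.

### 3.1. A single section

The next lemma is stated over a ring so that it applies to families. Its use of commuting multiplication operators is related to Mourrain's normal form criterion [19].

**Lemma 3.2.** *Let $O$ be a commutative ring, and let $\mathcal B$ be a quotient of $O[\ell,x_1,\dots,x_s]$ by forms of degrees 1 and 2. If $\mathcal B_3=\ell\mathcal B_2$, then the natural map $\mathcal B_k\to\mathcal B/(\ell-1)$ is bijective for $k\ge7$.*

*Proof.* Let $F$ be the free $O$-module of quadratic forms. For $k\ge2$, the map $F\to\mathcal B_k$, $f\mapsto\ell^{k-2}f$, is onto. Its kernels $K_k$ increase with $k$. The map $F\to\mathcal B/(\ell-1)$ is also onto, and it suffices to show that its kernel lies in $K_7$.

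Choose endomorphisms $T_a$ of $F$ such that $x_af=\ell\,T_af$ in $\mathcal B$. Then $T_aK_k\subseteq K_{k+1}$. For a form $\varphi$ of degree $t$, let $\varphi(T)$ be obtained by substituting $1$ for $\ell$ and $T_a$ for $x_a$, with the factors in any order. In $\mathcal B$ we have

$$\varphi f=\ell^{t}\,\varphi(T)f\qquad(f\in F).\tag{3.1}$$

Hence the commutators of the $T_a$ map $F$ into $K_4$. Also, $\varphi(T)F\subseteq K_{t+2}$ whenever $\varphi=0$ in $\mathcal B$. Put

$$K=K_5+\sum_aT_aK_5+\sum_{a,b}T_aT_bK_5\subseteq K_7.$$

For all $a,b,c$ there is a quadratic form $q$ with $x_ax_bx_c=\ell q$ in $\mathcal B$. Thus $T_aT_bT_c-q(T)$ maps $F$ into $K_5$, and $K$ is invariant under all $T_a$.

On $F/K$ the operators $T_a$ commute and satisfy the defining relations of $\mathcal B$ with $\ell=1$. So $F/K$ is a module over $\mathcal B/(\ell-1)$. By (3.1), every $f\in F$ satisfies $f-f(T)(\ell^2)\in K_4$. If $f$ is zero in $\mathcal B/(\ell-1)$, then $f(T)$ is zero on $F/K$, and therefore $f\in K$. ∎

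### 3.2. A family of sections

Let $M_1,\dots,M_g$ be matrices of linear forms on $L$, where $M_i$ has $p_i\ge2$ rows. Put $Y=\prod_i\mathbb P^{p_i-1}$. For $\xi=(\xi_1,\dots,\xi_g)\in Y$, define the subspace

$$L_\xi=\{z\in L:\ \text{each column of }M_i(z)\text{ is a multiple of }\xi_i,\ i=1,\dots,g\}.\tag{3.2}$$

**Proposition 3.3.** *Suppose that $Z$ is finite and that the following hold.*

(a) *The $2\times2$ minors of each $M_i$ lie in $J$, and no $M_i$ vanishes at a point of $Z$.*

(b) *For each $\xi\in Y$ there is a linear form $\ell$ such that $L_\xi\cap\ker\ell$ is negligible.*

*Put $e=\dim Y+1$ and let $k\ge8e$. Then $\rho_{k+g}$ is surjective, and*

$$\mu_1\cdots\mu_g\,J^{\rm sat}_k\subseteq J\tag{3.3}$$

*whenever $\mu_i$ is an entry of $M_i$ for each $i$.*

The proof uses a complex that is exact outside a finite set, in the manner of Gruson, Lazarsfeld, and Peskine [11]. Related bounds for tensor products of modules appear in [9].

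*Proof.* Let $\tilde J\subseteq S[\xi_1,\dots,\xi_g]$ be generated by $J_2$ and the bilinear forms

$$\xi_{i,a}(M_i)_{bc}-\xi_{i,b}(M_i)_{ac}.$$

It defines a scheme $\tilde Z\subseteq Y\times\mathbb P(L)$, with projection $\pi$ to $Y$. It also defines a sheaf $\mathcal B=\bigoplus_t\mathcal B_t$ of graded algebras on $Y$, whose fiber at $\xi$ is $B(L_\xi)$. Write $\mathcal O(\mathbf1)=\mathcal O_Y(1,\dots,1)$, and let $\Xi=H^0(Y,\mathcal O(\mathbf1))$ be the space of multilinear forms in $\xi_1,\dots,\xi_g$.

*Step 1: local structure.* By (b) and Nakayama's lemma, each point of $Y$ has an affine neighborhood on which $\mathcal B_3=\ell\mathcal B_2$ for some $\ell\in S_1$. Over this neighborhood, $\tilde Z$ is the spectrum of $\mathcal B/(\ell-1)$. Lemma 3.2 gives

$$\mathcal B_t=\pi_*\mathcal O_{\tilde Z}(t)\qquad(t\ge7).\tag{3.4}$$

By (a), exactly one point of $\tilde Z$ lies over each point of $Z$. So $\tilde Z$ is finite, and the sheaves (3.4) have finite support.

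*Step 2: tensor products.* The generators of $\tilde J$ present $\mathcal B_t$ as the cokernel of a map

$$E_t\longrightarrow S_t\otimes\mathcal O_Y.\tag{3.5}$$

Here $E_t$ is a direct sum of copies of $\mathcal O_Y$ and of the line bundles $\mathcal O_Y(0,\dots,-1,\dots,0)$.

Fix $t_1,\dots,t_e\ge7$. Let $D_\bullet$ be the tensor product of the $e$ corresponding two-term complexes (3.5), twisted by $\mathcal O(\mathbf1)$. Outside a finite set, each map (3.5) is a surjection of vector bundles. So the homology of $D_\bullet$ has finite support in positions $0,\dots,e-1$.

The bundle $D_j$ is a sum of line bundles $\mathcal O_Y(1-u_1,\dots,1-u_g)$ with $u_i\ge0$ and $\sum u_i\le j$. Suppose that one of them has nonzero $H^q$ with $q\ge1$. By the Künneth formula, $q=\sum_{i\in\Omega}(p_i-1)$ for a nonempty set $\Omega$ of indices with $u_i\ge p_i+1$. Then $j\ge q+2$. We conclude that

$$H^q(D_{j+1})=0\qquad\text{for }q\ge\max(1,j).\tag{3.6}$$

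Let $\mathcal I_j\subseteq\mathcal K_j\subseteq D_j$ be the boundaries and the cycles. For $j<e$ and $q\geq1$, the vanishing of $H^q(\mathcal I_j)$ implies that of $H^q(\mathcal K_j)$, because the quotient has finite support. Also, $H^q(\mathcal K_e)=0$ for $q\ge e>\dim Y$. Use (3.6) and the exact sequences

$$0\to\mathcal K_{j+1}\to D_{j+1}\to\mathcal I_j\to0.$$

Downward induction on $j$ gives $H^q(\mathcal I_j)=H^q(\mathcal K_j)=0$ for $0\le j<e$ and $q\ge\max(1,j)$. In particular, $H^1(\mathcal K_1)=H^1(\mathcal I_0)=0$. Hence the sequence

$$H^0(D_1)\to\Xi\otimes S_{t_1}\otimes\cdots\otimes S_{t_e}\to H^0\big(\mathcal B_{t_1}\otimes\cdots\otimes\mathcal B_{t_e}\otimes\mathcal O(\mathbf1)\big)\to0\tag{3.7}$$

is exact.

*Step 3: multiplication.* We claim that the map

$$\Xi\otimes S_k\longrightarrow H^0(\mathcal B_k\otimes\mathcal O(\mathbf1))\tag{3.8}$$

is onto and has its kernel in $\tilde J$. Write $k=t_1+\cdots+t_e$ with all $t_i\ge8$. The multiplication map $\bigotimes_i\mathcal B_{t_i}\to\mathcal B_k$ is onto, and $H^0$ is exact on sheaves with finite support. So (3.7) gives surjectivity.

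By Step 1, the multiplication map is locally $\Gamma^{\otimes e}\to\Gamma$, where the algebra $\Gamma=\mathcal B/(\ell-1)$ is generated by the elements $x/\ell$, $x\in S_1$. Its kernel is the ideal generated by the differences between $x/\ell$ placed in two adjacent factors. Therefore the kernel is the sum of the images of the *exchange maps*

$$\cdots\otimes f\otimes f'\otimes\cdots\ \longmapsto\ \cdots\otimes(xf\otimes x'f'-x'f\otimes xf')\otimes\cdots,$$

where $x,x'\in S_1$, $f\in\mathcal B_{t_i-1}$, and $f'\in\mathcal B_{t_{i+1}-1}$. Since all degrees are at least 7, (3.7) applies to the sources of these maps as well.

Let $\varphi$ lie in the kernel of (3.8), and lift it to $\Xi\otimes\bigotimes_iS_{t_i}$. By the preceding paragraph and (3.7), the lift is a sum of exchange expressions in polynomials and of an element in the image of $H^0(D_1)$. After multiplication, the former become zero and the latter lies in $\tilde J$. This proves the claim.

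*Step 4: return to $L$.* For each $i$, substitute for $\xi_i$ a fixed linear combination $c_i(z)$ of the columns of $M_i(z)$. By (a), this substitution maps $\tilde J$ into $J$.

A form $f\in J^{\rm sat}_k$ vanishes on the scheme $\tilde Z$. By (3.4) and Step 3, all products $\xi_{1,a_1}\cdots\xi_{g,a_g}f$ lie in $\tilde J$. Substituting single columns gives (3.3).

Finally, choose each $c_i$ to be nonzero at all points of $Z$. Then $z\mapsto(c_1(z),\dots,c_g(z),z)$ embeds $Z$ as a closed subscheme of the finite scheme $\tilde Z$. Sections of multidegree $(\mathbf1,k)$ on $\tilde Z$ therefore restrict onto $H^0(Z,\mathcal O_Z(k+g))$. By (3.4) and Step 3 these sections are given by polynomials, so $\rho_{k+g}$ is onto. ∎

## 4. A family with O(√R) parameters for tensors of any order

For a set $G$ of modes, put $V_G=\bigotimes_{j\in G}\mathbb C^{I_j}$. A *cut* is a division of the $m$ modes into two nonempty sets. It turns each tensor $z$ into a matrix, which we also denote by $z$.

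The $2\times2$ minors of this matrix lie in $J$. Indeed, such a minor exchanges a set of indices between two entries of $z$, and the indices can be exchanged one at a time. This is the chain argument of [22, Lemma 5.4].

### 4.1. A single cut

Fix a cut. For matrices $P,Q$ and a space $N$ of tensors, write

$$N_P=\{z\in N:Pz=0\},\qquad N_Q=\{z\in N:zQ^T=0\}.$$

**Lemma 4.1.** *Suppose that $PzQ^T=0$ for all $z\in N$, and that $N_P\cap N_Q=0$. If $N_P$ and $N_Q$ are negligible, then so is $N$.*

*Proof.* Let $\mathfrak p$ and $\mathfrak q$ be the ideals of $N_P$ and $N_Q$ in the ring of polynomials on $N$. Modulo $J(N)$,

$$(Pz)_{aj}\,(zQ^T)_{ib}\equiv(PzQ^T)_{ab}\,z_{ij}=0.$$

Thus $\mathfrak p\mathfrak q\subseteq J(N)$. Choose three groups of coordinates $x,y,w$ on $N$ with $\mathfrak p=(y,w)$ and $\mathfrak q=(x,w)$. Every cubic monomial lies in $\mathfrak p\mathfrak q$ unless it involves only $x$ or only $y$.

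Since $N_P$ is negligible, a cubic in $x$ can be written as $\sum_ax_aq_a(x,0,0)$ with $q_a\in J(N)_2$. It differs from $\sum_ax_aq_a$ by an element of $\mathfrak p\mathfrak q$, so it lies in $J(N)$. Cubics in $y$ are treated in the same way. ∎

The next lemma rests on the maximal rank argument of Flanders [10].

**Lemma 4.2.** *Let $\dim N\le p^2$, and let $P,Q$ be generic matrices with $p$ rows. Then $\operatorname{rank}(zQ^T)=\operatorname{rank}z$ for all $z\in N_P$, and $\operatorname{rank}(Pz)=\operatorname{rank}z$ for all $z\in N_Q$. In particular, $N_P\cap N_Q=0$.*

*Proof.* Choose the rows $u_1^T,\dots,u_p^T$ of $P$ in succession. Put $N_0=N$. Take $u_i$ generic, so that $z\mapsto u_i^Tz$ has the largest possible rank on $N_{i-1}$. Let $N_i$ be the kernel of this map and $F_i$ its image. Since $\sum_i\dim F_i\le p^2$, some $F_i$ has dimension at most $p$.

For $z\in N_i$ and any $u$ we have $u^Tz\in F_i$. Otherwise $u_i+\varepsilon u$ would give a map of larger rank for small $\varepsilon\neq0$. Hence all rows of all $z\in N_P$ lie in $F_i$, and a generic $Q$ is injective on $F_i$.

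The pairs $(P,Q)$ satisfying the first assertion thus form a dense set. This set is constructible, so it contains a dense Zariski open set. The second assertion follows by symmetry. ∎

We also need the following facts. The first is well known; see Westwick [24].

**Lemma 4.3.** *Let a partition $\mathcal G$ of the modes be the common refinement of some cuts. Suppose that all tensors in a space $N\ne0$ have matrix rank at most 1 for each of these cuts. Then $N=M\otimes b$, where $M\subseteq V_G$ for some $G\in\mathcal G$ and $b$ is a tensor in the other modes. If $b$ is not of rank 1, then $N$ is negligible.*

A nonzero scalar counts here as a rank-1 tensor with no modes.

*Proof.* The matrix rank of an outer product across a cut is the product of the ranks of its factors across that cut. By induction on the number of cuts, every $z\in N$ is therefore an outer product of factors indexed by $\mathcal G$.

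Two nonzero elements of $N$ have nonproportional factors in at most one part, since their sum is again such a product. Fix a nonzero $z_0\in N$. If $z_1$ and $z_2$ differed from $z_0$ in different parts, they would differ from each other in two parts. This gives $N=M\otimes b$.

If $b$ is not of rank 1, some unfolding of $b$ has a $2\times2$ minor $\gamma\ne0$. The minors of $a\otimes b$ then include $\gamma a_\alpha a_\beta$ for all entries $a_\alpha,a_\beta$ of $a$. So $B(N)_2=0$. ∎

### 4.2. Grouping the modes

Using one cut for each mode would give a bound that grows with $m$. We avoid this by showing that few disjoint groups of modes can carry a large part of $L$. From now on $Z$ is finite, and

$$q=\lceil\sqrt R\,\rceil,\qquad h=2q\le3\sqrt R.$$

**Definition 4.4.** Let $G$ be a nonempty set of modes. A *$G$-block* is a subspace $M\otimes b\subseteq L$, where $M\subseteq V_G$ has dimension greater than $h$ and $b$ is a rank-1 tensor in the other modes. The sum of all $G$-blocks is denoted by $L^G$.

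If $L^G\ne0$, then $\dim L^G>h$. If $G$ is a single mode, then $L^G=0$, because $Z$ is finite.

**Lemma 4.5.** *If $G_1,\dots,G_s$ are pairwise disjoint, then $\sum_i\dim L^{G_i}\le2R$.*

*Proof.* Let $F_i$ be the span of the tensors $b$ occurring in $G_i$-blocks. Blocks with linearly independent $b$ form a direct sum. Hence $h\dim F_i\le\dim L^{G_i}\le R$, and in particular $\dim F_i\le q$.

Choose generic maps $P_i:V_{G_i}\to\mathbb C^q$, and let $N_i$ be the kernel of $P_i$ acting on $L^{G_i}$. The image lies in $\mathbb C^q\otimes F_i$, so

$$\dim N_i\ge\dim L^{G_i}-q\dim F_i\ge\tfrac12\dim L^{G_i}.$$

A generic $P_l$ acts injectively on any given space of tensors of dimension at most $q$, because each of its rows reduces a nonzero kernel. Therefore the product of the maps $P_l$, $l\ne i$, is injective on $F_i$, and hence on $V_{G_i}\otimes F_i\supseteq N_i$. This product annihilates every $N_l$ with $l\ne i$. So the sum of the $N_i$ is direct, and $\sum_i\dim N_i\le R$. ∎

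**Lemma 4.6.** *For each $l\ge1$ there is a partition $\mathcal G_l$ of the modes such that $\dim L^G\le R/4^l$ for all $G\in\mathcal G_l$, and $\mathcal G_l$ is the common refinement of at most $2l+2$ cuts.*

*Proof.* Call $G$ heavy if $\dim L^G>R/4^l$. Take a maximal family of pairwise disjoint, inclusion-minimal heavy sets. By Lemma 4.5 it has at most $2\cdot4^l-1$ members.

Each member has at least two modes. Split it into two nonempty parts, neither of which is heavy. The modes outside the family, if any, form one more part, which is not heavy by maximality.

There are fewer than $4^{l+1}$ parts. Label them by distinct binary strings of length $2l+2$. Each digit that is not constant defines a cut, and these cuts separate all parts. ∎

### 4.3. Proof of Theorem 2.1

We first obtain the bound $\lceil800\sqrt R\,\rceil$ for every $m\geq 2$.

*The cuts.* Let $\mathcal G_0$ be the partition with one part. Let $l^*\ge0$ be the least integer with $R/4^{l^*}\le h$. For $l=1,\dots,l^*$, call the cuts defining $\mathcal G_l$ the *cuts of level $l$*. Cuts of different levels are treated as distinct.

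To each cut $c$ of level $l$ attach generic matrices $P_c,Q_c$ with

$$p_c=\lceil\sqrt R/2^{l-1}\rceil$$

rows. For $G\in\mathcal G_{l-1}$ we have $\dim L^G\le p_c^2$. So we may assume that Lemma 4.2 holds for the cut $c$ and each of these spaces $L^G$. We may also assume that $P_cz$ and $Q_cz^T$ are nonzero at every point of $Z$.

If $l^*\ge1$, then $R>h$, which forces $h\ge6$. For $l\le l^*$, the number $x=\sqrt R/2^{l-1}$ then exceeds $\sqrt6$, so $\lceil x\rceil\le4x/3$. It follows that

$$\sigma:=\sum_cp_c\le\frac43\sqrt R\sum_{l\ge1}\frac{2l+2}{2^{l-1}}=16\sqrt R.\tag{4.1}$$

*The matrices $M_i$.* Let $M_1,\dots,M_{g-1}$ be all the matrices $P_cz$ and $Q_cz^T$. Let $Y'$ be the corresponding product of projective spaces, so that $\dim Y'\le2\sigma$. For $\xi\in Y'$, define $L'_\xi$ as in (3.2).

Let $\mathcal W$ be the finite family consisting of $L$ and all intersections of spaces of the form $L^G$, $L_{P_c}$, or $L_{Q_c}$. Consider the union of those spaces $W\cap L'_\xi$, with $W\in\mathcal W$ and $\xi\in Y'$, that have dimension at most $h$. This union is a constructible cone of dimension at most $\dim Y'+h$. Hence $\dim Y'+h$ generic linear forms have no common zero on it other than $0$. They are also nonzero at the points of $Z$.

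The last matrix $M_g$ is a single column. Its entries are these generic forms and the $2p_c-1$ antidiagonal sums of each matrix $P_czQ_c^T$. Put $L_0=\{z\in L:M_g(z)=0\}$. By construction, for $W\in\mathcal W$,

$$\dim(W\cap L'_\xi)\le h\quad\text{implies}\quad W\cap L'_\xi\cap L_0=0.\tag{4.2}$$

The antidiagonal sums of a rank-1 matrix are the coefficients of a product of two nonzero polynomials, so they do not all vanish. Since $P_czQ_c^T$ has rank at most 1 on $L'_\xi$, we get

$$P_czQ_c^T=0\qquad\text{for }z\in L'_\xi\cap L_0.\tag{4.3}$$

Condition (a) of Proposition 3.3 holds. By (4.1), the total number of rows is

$$\sum_{i=1}^gp_i\le6\sigma+h\le99\sqrt R.\tag{4.4}$$

*Condition* (b). Fix $\xi\in Y'$. We show by downward induction on $l$ that $L^G\cap L'_\xi\cap L_0$ is negligible for all $G\in\mathcal G_l$. For $l=l^*$ we have $\dim L^G\le h$, so $L^G=0$.

Assume the assertion for some $l\ge1$, and let $G\in\mathcal G_{l-1}$. By (4.3) and Lemma 4.2, we can apply Lemma 4.1 to any subspace of $L^G\cap L'_\xi\cap L_0$ and any cut of level $l$. Apply it to these cuts in turn. It then suffices to show that $N\cap L_0$ is negligible when $N=W\cap L'_\xi$ and $W$ is obtained by intersecting $L^G$ with one of $L_{P_c}$ and $L_{Q_c}$ for each cut $c$ of level $l$.

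If $\dim N\le h$, then $N\cap L_0=0$ by (4.2). Suppose that $\dim N>h$. For $z\in N$ and a cut $c$ of level $l$, one of $P_cz$ and $zQ_c^T$ is zero, and the other has rank at most 1. By Lemma 4.2, $z$ has rank at most 1 across $c$. Lemma 4.3 now shows that $N$ is either negligible or a $G'$-block for some $G'\in\mathcal G_l$. In the latter case,

$$N\cap L_0\subseteq L^{G'}\cap L'_\xi\cap L_0,$$

which is negligible by the induction hypothesis. This completes the induction.

If $R>h$, the case $l=0$ says that $L'_\xi\cap L_0$ is negligible. If $R\le h$, this space is zero by (4.2). For $(\xi,\eta)\in Y=Y'\times\mathbb P^{p_g-1}$, choose an index $a$ with $\eta_a\ne0$, and let $\ell$ be entry $a$ of $M_g$. Then $L_{(\xi,\eta)}\cap\ker\ell=L'_\xi\cap L_0$. This proves (b).

*Conclusion.* Keep the cuts fixed, so that $g$ and $e$ are fixed, and vary the generic choices. We claim that the products $\mu_1\cdots\mu_g$ in (3.3) span $S_g$. Varying the generic forms in $M_g$ shows that their span contains $\mu_1\cdots\mu_{g-1}S_1$ for a dense set of matrices $P_c,Q_c$. By continuity this holds for all $P_c,Q_c$. Each $\mu_i$ can then be any entry of $z$, which proves the claim.

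Proposition 3.3 therefore gives, for all $k\ge8e$,

$$\rho_{k+g}\text{ is surjective},\qquad S_g\,J^{\rm sat}_k\subseteq J.$$

If a finite scheme imposes independent conditions on forms of degree $t$, its saturated ideal is generated in degrees at most $t+1$ [7, Chapter 4]. So $J^{\rm sat}$ is generated in degrees at most $8e+g+1$. For $k\ge8e+2g+1$ we obtain

$$J^{\rm sat}_k=S_g\,J^{\rm sat}_{k-g}\subseteq J,$$

and $\rho_k$ is bijective. Since $e=\sum_ip_i-g+1$, (4.4) yields

$$8e+2g+1\le8\sum_ip_i+3\le800\sqrt R.$$

*The case $m=2$.* Use the only cut, with generic $P,Q$ having $q$ rows. Take $M_1=Pz$ and $M_2=Qz^T$. Let $M_3$ consist of the $2q-1$ antidiagonal sums of $PzQ^T$ and one generic form.

By Lemma 4.2, an element of $L'_\xi$ with $Pz=0$ or $zQ^T=0$ has rank at most 1. It is zero, because $M_1$ and $M_2$ are nonzero at the points of $Z$. So $L'_\xi\cap L_0$ is negligible by (4.3) and Lemma 4.1. The rest of the proof applies with $g=3$ and $e=4q-2$, and now $8e+2g+1<32q$. ∎

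## 5. Uniqueness conditions for the nth order decomposition

We return to the space (2.2), with $\kappa$ as in (2.3). Consider the Jacobian of the map $(\mathbf A^{(1)},\dots,\mathbf A^{(n)})\mapsto\underline{\mathbf X}$. Its kernel contains the $R(n-1)$ directions that rescale vectors within a term. We say that it has *maximal rank* if its rank is $R(\sum_{j=1}^nI_j-n+1)$, so that these directions span the kernel.

**Theorem 5.1.** *For a decomposition satisfying* (2.1), *the following are equivalent.*

(i) *The decomposition is unique and its Jacobian has maximal rank.*

(ii) *$\mathbf U_\kappa$ has full column rank.*

(iii) *$\mathbf U_k$ has full column rank for some $k\ge2$.*

*Proof.* Let $\mathcal T_r$ be the tangent space at $y_r$ to the cone of rank-1 tensors. It is the common kernel of the linearized minors, as one sees by taking $y_r$ to be a coordinate tensor. Hence $y_r$ is an isolated reduced point of $Z$ if and only if $\mathcal T_r\cap L=\mathbb Cy_r$.

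Write $\mathbf c_r=\mathbf a_r^{(n)}$. A vector in the kernel of the Jacobian gives a relation

$$\sum_r(\dot y_r\circ\mathbf c_r+y_r\circ\dot{\mathbf c}_r)=0,\qquad\dot y_r\in\mathcal T_r.$$

Since the $\mathbf c_r$ are independent, each $\dot y_r$ lies in $L$. If $\mathcal T_r\cap L=\mathbb Cy_r$ for all $r$, then $\dot y_r=\theta_ry_r$ for scalars $\theta_r$. Independence of the $y_r$ gives $\dot{\mathbf c}_r=-\theta_r\mathbf c_r$, so the kernel vector is a rescaling.

Conversely, suppose that $\dot y_r=\sum_s\theta_sy_s\in\mathcal T_r$ is not a multiple of $y_r$. Put $\dot y_s=0$ for $s\ne r$, and $\dot{\mathbf c}_s=-\theta_s\mathbf c_r$ for all $s$. This gives a kernel vector that is not a rescaling.

Thus (i) holds if and only if $Z$ consists of the $R$ reduced points $y_r$. In that case Theorem 2.1 gives $\dim B(L)_\kappa=R$, and (ii) follows from (2.4). Clearly (ii) implies (iii). Under (iii), $J$ contains $d_r^{k-1}d_s$ for all $r\ne s$. So $Z$ is the reduced point $y_r$ in each chart $d_r=1$, which gives (i). ∎

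Next we remove the condition on the Jacobian. Put $\lambda=d_1+\cdots+d_R$. If multiplication by $\lambda$ is a bijection $B(L)_\kappa\to B(L)_{\kappa+1}$, define operators $\mathbf T_r$ on $B(L)_\kappa$ by $\lambda\,\mathbf T_rf=d_rf$. They are obtained from $\mathbf U_\kappa$ and $\mathbf U_{\kappa+1}$ by Gaussian elimination.

**Theorem 5.2.** *A decomposition satisfying* (2.1) *is unique if and only if multiplication by $\lambda$ is a bijection $B(L)_\kappa\to B(L)_{\kappa+1}$ and $\mathbf T_r\mathbf T_s$ is nilpotent for all $r\ne s$.*

*Proof.* If the decomposition is unique, then $Z$ is supported at the points $y_r$, where $\lambda\ne0$. By Theorem 2.1, multiplication by $\lambda$ is bijective, and $\mathbf T_r$ is multiplication by the function $d_r/\lambda$ on $Z$. For $r\neq s$, the function $d_rd_s/\lambda^2$ vanishes at every point of $Z$, so it is nilpotent.

Conversely, let $z\in L$ have rank 1. Evaluation at $z$ defines a nonzero functional $\varepsilon_k$ on each $B(L)_k$. Since $\varepsilon_{\kappa+1}(\lambda f)=\lambda(z)\varepsilon_\kappa(f)$, surjectivity gives $\lambda(z)\ne0$. Then $\varepsilon_\kappa$ is a left eigenvector of each $\mathbf T_r$, with eigenvalue $d_r(z)/\lambda(z)$. Nilpotency gives $d_r(z)d_s(z)=0$ for $r\ne s$. So $z$ is a multiple of some $y_r$. ∎

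The test does not require forming $\underline{\mathbf X}$, whose size can be exponential in $n$.

**Corollary 5.3.** *For rational component matrices satisfying* (2.1), *uniqueness over $\mathbb C$ can be decided deterministically in time $R^{O(\sqrt R)}$ times a polynomial in their bit size.*

*Proof.* Let $C_2(\cdot)$ denote the matrix of $2\times2$ minors, and put $\mathbf G_j=(\mathbf A^{(j)})^T\mathbf A^{(j)}$. By [22, (4.8)–(4.9)] and the Cauchy–Binet formula,

$$\mathbf U_2^T\mathbf U_2=\sum_{j=1}^mC_2(\mathbf G_j)*C_2\Big(\mathop{*}_{i\le m,\ i\ne j}\mathbf G_i\Big).$$

This matrix has the same row space as $\mathbf U_2$, so a basis of $J_2$ is found in polynomial time. There are at most $R^{\kappa+1}$ monomials of degree $\kappa+1$. The test of Theorem 5.2 is thus rational linear algebra on matrices of size $R^{O(\sqrt R)}$. ∎

## 6. Lower bounds

### 6.1. The degree

The following example uses the classical Hilbert series of the rank-1 matrices, which also underlies the worst-case degree in [5].

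**Theorem 6.1.** *Let $R=p^2$ with $p\ge4$. There is a unique third order decomposition satisfying* (2.1), *with a Jacobian of maximal rank, for which $\mathbf U_k$ does not have full column rank for any $2\le k\le\sqrt R-2$.*

*Proof.* The cone of $(p+1)\times(p+1)$ matrices of rank at most 1 has codimension $p^2$. Its coordinate ring is Cohen–Macaulay [2], with Hilbert series

$$\sum_{k\geq0}\binom{p+k}{k}^2t^k=(1-t)^{-2p-1}\sum_{k=0}^p\binom pk^2t^k.$$

Let $L'$ be a generic space of such matrices of dimension $p^2+1$. Then

$$\dim B(L')_k-\dim B(L')_{k-1}=\binom pk^2.$$

By Bertini's theorem and the general position theorem [1, Chapter III], the rank-1 matrices in $L'$ form $\binom{2p}p$ reduced points, any $p^2+1$ of which are linearly independent.

Take $p^2$ of them as $y_1,\dots,y_R$, and put $\mathbf A^{(3)}=\mathbf I_R$. Their span $L$ is a hyperplane of $L'$, and $Z$ consists of exactly these $R$ reduced points. So condition (i) of Theorem 5.1 holds. Since $B(L)$ is the quotient of $B(L')$ by one linear form,

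$$\dim B(L)_k\ge\binom pk^2>R\qquad(2\le k\le p-2).$$

Now apply (2.4). ∎

### 6.2. Arbitrary methods

The exponential time hypothesis (ETH) asserts that 3-SAT requires time exponential in the number of variables. By the sparsification lemma [12] and the standard reduction from 3-SAT, it implies that Subset Sum with $v$ numbers cannot be solved in time $2^{o(v)}$ times a polynomial in the input size.

**Theorem 6.2.** *Deciding uniqueness of rational decompositions $(\mathbf A,\mathbf A,\mathbf I_R)$ that satisfy* (2.1) *is coNP-hard. Under ETH, it cannot be done in time $2^{o(\sqrt R)}$ times a polynomial in the input size.*

*Proof.* For an integer $w$ with $|w|>3$, put $t=(w-3)/(2w-2)$. Then $t\notin\{\pm1,\pm\frac12\}$. Consider the equations

$$\begin{aligned}
x_1\,[(1-t)(x_1-s)-tx_2]&=0,\\
x_2\,[tx_1+(1+t)(x_2+2x_3-s)]&=0,\\
x_3\,[2x_2+3x_3-3s]&=0.
\end{aligned}\tag{6.1}$$

The coefficients of $x_1,x_2,x_3$ in the brackets form a matrix with principal minors

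$$1-t,\quad 1+t,\quad 3,\quad 1,\quad 3(1-t),\quad -(1+t),\quad 4t^2-1.$$

All are nonzero. So for $s=0$ the only solution is zero. For $s=1$ there are exactly eight solutions:

| Solutions | Coordinate sum |
|---|---|
| $(0,0,0)$ | $0$ |
| the three unit vectors | $1$ |
| $(1+t,1-t,0)$, $(1,0,1)$, $(0,3,-1)$ | $2$ |
| $(-t-1,\,3t-3,\,1)/(2t-1)$ | $w$ |

We call the last solution exceptional.

Take a Subset Sum instance with positive integers $c_1,\dots,c_{v-1}$ and positive target $c$, where $v\ge3$. Put

$$\nu=2v+1,\qquad w_i=\nu c_i\ \ (i<v),\qquad w_v=2-\nu c.$$

Divide the coordinates of $x\in\mathbb C^{3v}$ into $v$ triples. Impose (6.1) with $w=w_i$ on triple $i$, where $s$ is now half the sum of all $3v$ coordinates. A nonzero solution has $s\ne0$, and we scale it so that $s=1$. It then consists of one solution from the table for each triple, with total coordinate sum 2.

The solutions without exceptional triples have exactly two nonzero coordinates. There is one for each pair of coordinates. Let these $R=\binom{3v}2$ vectors be the columns of $\mathbf A$.

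Consider a solution with an exceptional triple. Triple $v$ must be exceptional, since otherwise the total exceeds 2. The nonexceptional triples contribute an integer in $[0,2v]$ to the total. This integer is divisible by $\nu$, so it is zero. Such a solution therefore exists if and only if some subset of the $c_i$ sums to $c$.

The $3v$ quadrics are linearly independent. To see this, write them as $x_a(f_a-\beta_as)$, where $f_a$ involves only the triple of $x_a$ and $\beta_a\ne0$. A relation with coefficients $\gamma_a$ gives $\gamma_a\beta_a+\gamma_b\beta_b=0$ for $a,b$ in different triples. Since $v\ge3$, all $\gamma_a$ vanish.

Viewed as linear equations on symmetric matrices, the quadrics thus define a space of dimension $\binom{3v+1}2-3v=R$. This space contains the matrices $xx^T$ for the columns $x$ of $\mathbf A$. These are independent, because each has its own nonzero off-diagonal position. So the space is $L$, and (2.1) holds.

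The rank-1 matrices in $L$ are the matrices $xx^T$ for the nonzero solutions $x$. Hence the decomposition is unique if and only if the Subset Sum instance has no solution. The construction takes polynomial time, and $\sqrt R=O(v)$. ∎

## 7. Discussion

For complex decompositions with one component matrix of full column rank, we have determined up to a constant factor the degree at which the linearization of [4, 13, 22] becomes exact. The upper bound depends only on the number of terms. It also holds when some of $\mathbf A^{(1)},\dots,\mathbf A^{(n-1)}$ coincide or have proportional columns, since Theorem 2.1 makes no genericity assumption on $L$.

The constants in (2.3) have not been optimized. They improve on the bound $R+1$ only for large $R$, so the result concerns the order of growth rather than practical computation. By Theorem 5.1, one may try $k=2,3,\dots$ and stop as soon as $\mathbf U_k$ has full column rank.

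Theorem 6.1 shows that the leading constant cannot be smaller than 1. We conjecture that Theorem 2.1 holds with $\kappa=\sqrt R+O(1)$. It would also be of interest to find a criterion of comparable degree for uniqueness among real decompositions.
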